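\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\DKL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MMD}{MMD}

\title{Normalized MMD Flows Converge to the Inclusive KL Gradient Flow:\\ Rough Data, All Times, and Efficient Particle Dynamics}
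\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu showed that kernelizing the force in the Wasserstein gradient flow of the inclusive Kullback--Leibler (KL) divergence produces the gradient flow of the maximum mean discrepancy (MMD). He left open whether kernelized flows converge to the original one. We show that no sequence of fixed kernels is consistent, and that normalizing the kernel by the current measure repairs this while keeping a Wasserstein gradient structure. As the bandwidth vanishes, the normalized flow converges to the inclusive KL flow on $\R^d$ from every initial density with finite relative entropy and first moment. Under a Poincar\'e inequality the convergence is uniform over all times. For smooth positive data on the torus and a kernel of sufficiently high order, the system with $n$ particles and $n$ target samples follows the exact flow at the Monte Carlo rate $n^{-1/2}$ in MMD, in every dimension and again uniformly over all times. Its error obeys a central limit theorem with the efficient variance.
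\end{abstract}

\section{Introduction}

Inclusive KL inference approximates a target distribution $\pi$ by solving
\begin{equation}
\min_{\mu\in\mathcal P}\ \DKL(\pi|\mu).
\end{equation}
Steepest descent for this problem in the Wasserstein geometry is the weighted logarithmic diffusion equation
\begin{equation}\label{eq:ikl}
\dot\rho=\DIV\Big(\rho\,\nabla\Big(1-\frac\pi\rho\Big)\Big)=\DIV\Big(\pi\,\nabla\log\frac\rho\pi\Big).
\tag{iKL-WGF}
\end{equation}
The force $1-\pi/\rho$ has no meaning for a cloud of particles. Zhu \cite{Zhu} therefore applied a kernel integral operator to it. His main theorem \cite[Theorem 3.2]{Zhu} identifies the result with the Wasserstein gradient flow of the squared MMD \cite{AKSG}, which he interprets as an approximation of \eqref{eq:ikl}.

That theorem is an identity at a fixed kernel, and it does not compare the solutions of the two equations. A rigorous limit for kernel approximations is left open in \cite[Section 8]{Zhu}. Existing limit theorems for fast diffusion \cite{CJT,CESW} do not supply it. They concern $\dot\rho=\Delta\rho^m$ with $m>d/(d+2)$, whereas \eqref{eq:ikl} corresponds to $m=0$ and has an energy density that is infinite at vacuum. This paper gives a force-kernelized flow that is a Wasserstein gradient flow and provably approximates \eqref{eq:ikl}.

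\paragraph*{Overview of main results}
We first observe that no sequence of kernels chosen independently of $\mu$ is consistent with \eqref{eq:ikl} (Proposition~\ref{prop:nogo}). We therefore take a mollifier $K_h$ of bandwidth $h$ and use the normalized kernel
\[
k_\mu(x,y)=\int\frac{K_h(x-z)K_h(y-z)}{K_h*\mu(z)}\dd z .
\]
The force-kernelized flow $\mu^h_t$ then moves, at each instant, as the MMD flow with kernel $k_{\mu_t^h}$. It is also the Wasserstein gradient flow of $\DKL(K_h*\pi|K_h*\mu)$ (Proposition~\ref{prop:structure}).

Our first main result, Theorem~\ref{thm:limit}, is the limit $h\to0$ on $\R^d$. It shows that \eqref{eq:ikl} has a unique weak solution $\rho$ and that $\mu^h_t\to\rho_t$ in total variation for almost every $t$. Under a Poincar\'e inequality the energies converge too, and
\[
\sup_{t\ge0}\ \dBL(\mu^h_t,\rho_t)\longrightarrow0 .
\]
The initial density may be unbounded and may vanish on open sets, so its inclusive KL divergence may be infinite.

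Our second main result, Theorem~\ref{thm:particles}, identifies the leading error of the particle system $\mu^n_t$ driven by an empirical target $\pi^n$. For smooth positive data on the torus, a kernel of order $q$ and a smooth observable $\phi$, with high probability
\[
\int\phi\dd(\mu^n_t-\rho_t)=\int a_t\dd(\mu^n_0-\rho_0)+\int b_t\dd(\pi^n-\pi)+O\Big(h^q+\frac{\log^3n}{nh^{d+4}}\Big)
\quad\text{for all }t\ge0.
\]
Here $a_t$ and $b_t$ are the sensitivities of the \emph{exact} flow to its initial datum and to its target. The Monte Carlo rate and asymptotic efficiency follow (Corollary~\ref{cor:clt}).

\section{Preliminaries}

\paragraph*{Notation}
The base space is $\R^d$, except in Section~\ref{sec:particles} and Appendix~\ref{app:particles}, where it is $\T^d=\R^d/\mathbb Z^d$. We write $\mathcal P$ for the probability measures and identify a measure with its density when it has one. The bounded Lipschitz distance $\dBL$ metrizes narrow convergence, and $\langle x\rangle=(1+|x|^2)^{1/2}$. For an even function $K$ on $\R^d$ with $\int K=1$ and for $0<h\le1$, set
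\[
K_h=h^{-d}K(\cdot/h),\qquad \tilde\nu=K_h*\nu,\qquad \hat K(\zeta)=\int K(z)e^{-i\zeta\cdot z}\dd z .
\]
On the torus $K_h$ is periodized. Constants $c,C>0$ may change from line to line.

\paragraph*{Entropy and Fisher information}
Let $H(\mu)=\int\mu\log\mu$ and $I(\pi)=4\int|\nabla\sqrt\pi|^2$. We use the following standard facts. One has $\int\mu\log^-\mu\le\int\langle x\rangle\dd\mu+C$, and $H$ is narrowly lower semicontinuous on sets with bounded first moment. Convolution with a probability density increases neither $\int\mu\log^+\mu$ nor $I$. The Pinsker and Donsker--Varadhan inequalities state that, for bounded $\phi$,
\[
\|\mu-\nu\|_{L^1}^2\le2\DKL(\mu|\nu),\qquad \int\phi\dd\mu-\log\int e^\phi\dd\nu\le\DKL(\mu|\nu).
\]
A measure $\nu$ satisfies a Poincar\'e inequality if $\Var_\nu(f)\le C_P(\nu)\int|\nabla f|^2\dd\nu$ for all locally Lipschitz $f$. Tensorization gives $C_P(\tilde\pi)\le C_P(\pi)+h^2C_P(K)$.

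\paragraph*{Force-kernelization and the MMD flow}
For a positive semidefinite kernel $k$, let $\mathcal T_{k,\mu}\xi=\int k(\cdot,y)\xi(y)\dd\mu(y)$ and $\MMD_k^2(\mu,\pi)=\iint k\dd(\mu-\pi)^{\otimes2}$. Force-kernelization \cite[Definition 3.1]{Zhu} turns $\dot\mu=\DIV(\mu\nabla\xi)$ into $\dot\mu=\DIV(\mu\nabla\mathcal T_{k,\mu}\xi)$. If $\pi\ll\mu$, then
\begin{equation}\label{eq:zhu}
\mathcal T_{k,\mu}\Big(1-\frac{\mathrm d\pi}{\mathrm d\mu}\Big)=\int k(\cdot,y)\dd(\mu-\pi)(y),
\end{equation}
which is the first variation of $\frac12\MMD_k^2(\cdot,\pi)$. This is \cite[Theorem 3.2]{Zhu}. For general $\mu$ we take the right-hand side of \eqref{eq:zhu} as the definition of the kernelized force.

\section{Force-kernelization with a normalized kernel}

The kernelized force \eqref{eq:zhu} is affine in $\mu$, and the true force is not. No choice of bandwidth or rescaling of the kernel removes this difference.

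\begin{proposition}[Fixed kernels are inconsistent]\label{prop:nogo}
Let $\pi$ be a smooth positive density. There is no sequence of $C^1$ kernels $k_j$, even one depending on $\pi$, such that
\[
\DIV\big(\mu\nabla\mathcal T_{k_j,\mu}(1-\pi/\mu)\big)\longrightarrow\DIV\big(\mu\nabla(1-\pi/\mu)\big)
\]
in distributions for every positive $\mu\in\mathcal P$ with $\mu-\pi\in C_c^\infty$.
\end{proposition}

For example, with a uniform target on the torus, the MMD flow with kernel $K_h*K_h$ is the approximation of $\dot\rho=\frac12\Delta\rho^2$ studied by Lions and Mas-Gallic \cite{LM}, while \eqref{eq:ikl} reads $\dot\rho=\Delta\log\rho$. We let the kernel depend on $\mu$.

\begin{definition}[Normalized MMD flow]
For $\mu\in\mathcal P$ with $\tilde\mu>0$, put
\[
k_\mu(x,y)=\int\frac{K_h(x-z)K_h(y-z)}{\tilde\mu(z)}\dd z,\qquad \Phi[\mu]=\int k_\mu(\cdot,y)\dd(\mu-\pi)(y).
\]
The normalized MMD flow is the force-kernelization of \eqref{eq:ikl} by $k_\mu$:
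\begin{equation}\label{eq:flow}
\dot\mu=\DIV\big(\mu\nabla\Phi[\mu]\big).\tag{nMMD-WGF}
\end{equation}
\end{definition}

The kernel $k_\mu$ is symmetric and positive semidefinite, and $\mathcal T_{k_\mu,\mu}1=1$. It is a bi-stochastic kernel of the kind constructed by Coifman and Hirn \cite{CH}. On $\R^d$ we work under the following conditions.

\begin{assumption}\label{ass:A}
The kernel $K$ is a smooth, even, positive probability density with finite first moment, and $|\partial^\alpha K|\le C_\alpha K$ for every multi-index $\alpha$. The target $\pi$ is a bounded, continuous, positive density with $I(\pi)<\infty$. For each $h$, the ratio $\tilde\pi/K_h$ is bounded.
\end{assumption}

Since $K(z-x)\le e^{C|x|}K(z)$, the last condition is automatic when $\pi$ has all exponential moments. For a Student kernel $K\propto\langle z\rangle^{-m}$ with $m>d+1$, a moment of order $m$ suffices.

Although the kernel moves with $\mu$, the flow is still a gradient flow.

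\begin{proposition}[Wasserstein gradient structure]\label{prop:structure}
Let Assumption~\ref{ass:A} hold and set $F_h(\mu)=\DKL(\tilde\pi|\tilde\mu)$. Then
\begin{equation}\label{eq:force}
\Phi[\mu]=K_h*\Big(1-\frac{\tilde\pi}{\tilde\mu}\Big)=\frac{\delta F_h}{\delta\mu}[\mu].
\end{equation}
For every initial datum in $\mathcal P$, equation \eqref{eq:flow} has a unique narrowly continuous solution on $[0,\infty)$, and
\begin{equation}\label{eq:ede}
\ddt F_h(\mu_t)=-\int|\nabla\Phi[\mu_t]|^2\dd\mu_t .
\end{equation}
\end{proposition}

Thus \eqref{eq:flow} is generated by the gradient system
\[
\begin{cases}
\text{Space:}&\mathcal P\\
\text{Energy functional:}&\DKL(K_h*\pi\,|\,K_h*\cdot)\\
\text{Dissipation geometry:}&\text{Wasserstein.}
\end{cases}
\]

\section{Vanishing bandwidth: convergence to the inclusive KL flow}

To allow initial data with vacuum, we use the second form of \eqref{eq:ikl}.

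\begin{definition}[Weak solution]
A narrowly continuous curve $(\rho_t)_{t\ge0}$ of probability densities is a weak solution of \eqref{eq:ikl} if $\lambda=\log(\rho/\pi)$ belongs to $L^2(0,T;H^1(B))$ for all $T$ and all balls $B$, if $\cI(t)=\int|\nabla\lambda_t|^2\dd\pi$ is integrable on each $(0,T)$, and if
\begin{equation}\label{eq:weak}
\int\phi\dd(\rho_t-\rho_0)=-\int_0^t\!\!\int\nabla\phi\cdot\nabla\lambda_s\dd\pi\dd s\qquad\text{for all }\phi\in C_c^\infty,\ t\ge0 .
\end{equation}
\end{definition}

\begin{theorem}[The normalized MMD flow converges to the inclusive KL flow]\label{thm:limit}
Let Assumption~\ref{ass:A} hold. Let $\rho_0\in\mathcal P$ have finite first moment and $\DKL(\rho_0|\pi)<\infty$, and let $\mu^h$ solve \eqref{eq:flow} with $\mu_0^h=\rho_0$.
\begin{enumerate}
\item[(i)] Equation \eqref{eq:ikl} has a unique weak solution $\rho$ starting from $\rho_0$. As $h\to0$,
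\[
\sup_{t\le T}\dBL(\mu^h_t,\rho_t)\to0\ \text{ for every }T,\qquad \|\mu^h_t-\rho_t\|_{L^1}\to0\ \text{ for a.e. }t .
\]
\item[(ii)] If $\pi$ and $K$ satisfy Poincar\'e inequalities, then $F_h(\mu^h_t)\to\DKL(\pi|\rho_t)$ in $L^1(0,T)$ for every $T$, and
\[
\lim_{h\to0}\ \sup_{t\ge0}\ \dBL(\mu^h_t,\rho_t)=0,\qquad
\lim_{S\to\infty}\ \limsup_{h\to0}\ \sup_{t\ge S}\ F_h(\mu^h_t)=0 .
\]
\end{enumerate}
\end{theorem}

All the hypotheses on $\pi$ and $K$ hold when $\pi$ is a finite mixture of nondegenerate Gaussians and $K\propto\prod_i\operatorname{sech}z_i$. The target need not be log-concave. The last limit says that the flow solves the inference problem whenever the time is large and the bandwidth small, with no relation imposed between the two.

The energy gives no bound that is uniform in $h$ at time zero, so the proof uses the Boltzmann entropy, an idea of Lions and Mas-Gallic \cite{LM}. For the inclusive KL energy, the entropy dissipation is $\int|\nabla\log(\tilde\mu/\tilde\pi)|^2\dd\tilde\pi$. It is weighted by the \emph{target}, so it does not degenerate where $\mu$ vanishes, and it controls the flux in \eqref{eq:weak}.

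\section{Particle dynamics: Monte Carlo rate and efficiency}\label{sec:particles}

We now work on $\T^d$ with smooth data, and we allow $K$ to change sign.

\begin{assumption}\label{ass:B}
The densities $\pi$ and $\rho_0$ are smooth and positive on $\T^d$. The kernel $K$ is a real, even Schwartz function with $\hat K>0$. For some integers $q\ge2$ and $m\ge0$, one has $\hat K(\zeta)=1+O(|\zeta|^q)$ near $0$ and $|\nabla\log\hat K(\zeta)|\le C\langle\zeta\rangle^m$ everywhere.
\end{assumption}

The Gaussian and hyperbolic secant kernels satisfy this with $q=2$. If $K_0$ is either of them, then $\hat K=1-(1-\hat K_0)^{p}$ satisfies it with $q=2p$.

Draw $x_1(0),\dots,x_n(0)\sim\rho_0$ and $z_1,\dots,z_n\sim\pi$, all independent. Let $\mu^n_t=\frac1n\sum_i\delta_{x_i(t)}$ and $\pi^n=\frac1n\sum_j\delta_{z_j}$. Equation \eqref{eq:flow} with target $\pi^n$ is the system
\begin{equation}\label{eq:ode}
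\dot x_i=\int_{\T^d}\nabla K_h(x_i-y)\,\frac{\sum_jK_h(y-z_j)}{\sum_jK_h(y-x_j)}\dd y,\qquad i=1,\dots,n .
\end{equation}
We consider it as long as both sums are positive on $\T^d$. On that time interval, \eqref{eq:force} and \eqref{eq:ede} hold with $\pi^n$ in place of $\pi$, by the same computation.

Let $\rho$ be the smooth solution of \eqref{eq:ikl} (Lemma~\ref{lem:pde}). Given $t\ge0$ and a smooth $\phi$, solve the backward equation
\begin{equation}\label{eq:back}
\partial_s\phi_s+\frac1{\rho_s}\DIV(\pi\nabla\phi_s)=0\quad(0\le s\le t),\qquad\phi_t=\phi,
\end{equation}
and define
\begin{equation}\label{eq:ab}
a_t=\phi_0,\qquad b_t=-\int_0^t\frac1{\rho_s}\DIV(\rho_s\nabla\phi_s)\dd s .
\end{equation}
These functions are deterministic and do not depend on $K$, $h$ or $n$.

\begin{theorem}[Error expansion, uniformly in time]\label{thm:particles}
Under Assumption~\ref{ass:B} there are $h_0,C>0$ and an integer $r$, depending only on $d,K,\pi,\rho_0$, with the following property. Let $n^{-1/(2d+9)}\le h\le h_0$. With probability at least $1-1/n$, system \eqref{eq:ode} has a solution on $[0,\infty)$, and for all $t\ge0$ and all smooth $\phi$,
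\[
\Big|\int\phi\dd(\mu^n_t-\rho_t)-\int a_t\dd(\mu^n_0-\rho_0)-\int b_t\dd(\pi^n-\pi)\Big|
\le C\|\phi\|_{C^r}\Big(h^q+\frac{\log^3n}{nh^{d+4}}\Big).
\]
For every $h\le h_0$, the flow $\mu^h$ with exact data $(\rho_0,\pi)$ also exists on $[0,\infty)$, and
\[
\sup_{t\ge0}\Big|\int\phi\dd(\mu_t^h-\rho_t)\Big|\le C\|\phi\|_{C^r}h^q .
\]
\end{theorem}

The density estimates inside \eqref{eq:ode} fluctuate at the nonparametric scale $(nh^d)^{-1/2}$. The theorem shows that this scale enters the error of the measure only quadratically.

\begin{corollary}[Monte Carlo rate and efficiency]\label{cor:clt}
Let Assumption~\ref{ass:B} hold with $q\ge d+5$, and take $h=n^{-1/(2d+9)}$. For every fixed smooth positive semidefinite kernel $k$ on $\T^d$,
\[
\sup_{t\ge0}\ \MMD_k(\mu^n_t,\rho_t)=O_{\mathbb P}(n^{-1/2}).
\]
For every $t\ge0$ and smooth $\phi$,
\[
\sqrt n\int\phi\dd(\mu^n_t-\rho_t)\ \Longrightarrow\ N\big(0,\ \Var_{\rho_0}(a_t)+\Var_\pi(b_t)\big).
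\]
This variance is the semiparametric efficiency bound for estimating $\int\phi\dd\rho_t$ from the two samples when $\rho_0$ and $\pi$ are unknown smooth positive densities.
\end{corollary}

Hence no regular estimator built from the same samples improves on the particle system, either in rate or in asymptotic variance.

\section{Further related works and discussions}

Mollifying an energy before taking its gradient flow is the principle of the blob method \cite{LM,CCP}, and the computation \eqref{eq:force} is of this familiar type. For Gaussian $K$, the energy $F_h$ is, up to a constant, a negative mixture log-likelihood. Its flows at fixed bandwidth were studied by Yan, Wang and Rigollet \cite{YWR}. Gretton et al.\ \cite{Gretton} compute the corresponding velocity for the smoothed exclusive KL divergence. Our contribution is the pair of limit theorems.

The closest results to Theorem~\ref{thm:limit} are those of Craig, Jacobs and Turanova \cite{CJT} and of Carrillo, Esposito, Skrzeczkowski and Wu \cite{CESW}. They treat energy densities that are finite at zero, on bounded time intervals. Like theirs, our proof combines an entropy estimate with an exchange of mollifiers. The uniqueness argument adapts Oleinik's time-integrated test function (see \cite{Vaz}), and the entropy equality follows the time-shift argument of Alt and Luckhaus \cite{AL}.

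The closest result to Theorem~\ref{thm:particles} is due to Agazzi, Bruno, Pasqualotto and Rigollet \cite{ABPR}. For a nonlocal approximation of the heat equation they prove a uniform-in-time bias $O(h^2)$, and on the circle a particle rate $n^{-2/5}$ in $W_1$. Their metric is stronger than ours. Our result concerns a nonlinear equation with a sampled target, holds in every dimension, and identifies the leading error. Particle limits for porous medium exponents $m\ge2$ are treated in \cite{PME}, and fluctuation theorems for moderately interacting particles with Brownian noise go back to Oelschl\"ager \cite{Oel}. Liu et al.\ \cite{Liu} bound the error of local velocity estimators at a fixed pair of distributions. Chizat et al.\ \cite{CCCF} study the long-time behavior of MMD flows at a fixed kernel.

Our proof borrows three classical devices: Strang's high-order approximate solutions \cite{Strang}, the comparison with particles on smooth characteristics from vortex methods \cite{BM}, and bias reduction by higher-order kernels from semiparametric estimation \cite{NHR}.

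Several questions remain. Theorem~\ref{thm:limit} gives no rate, and Assumption~\ref{ass:A} excludes the Gaussian kernel on $\R^d$. Theorem~\ref{thm:particles} needs smooth positive data on the torus, its constants depend on $d$, and we have not optimized the exponent $2d+9$. We do not analyze time discretization or quadrature in \eqref{eq:ode}, nor the local-linear flow of \cite[Section 7]{Zhu}.

\appendix

\section{Proofs for the normalized flow and its limit}

\begin{proof}[Proof of Proposition~\ref{prop:nogo}]
Take $0\ne f\in C_c^\infty$ with $\int f\dd\pi=0$, and let $\mu_\tau=(1+\tau f)\pi$ for small $|\tau|$. By \eqref{eq:zhu}, the quantity $\int\nabla f\cdot\nabla\mathcal T_{k_j,\mu_\tau}(1-\pi/\mu_\tau)\dd\mu_\tau$ is a polynomial in $\tau$ of degree at most two. So is any pointwise limit as $j\to\infty$. However,
\[
\int\nabla f\cdot\nabla(1-\pi/\mu_\tau)\dd\mu_\tau=\int\frac{\tau|\nabla f|^2}{1+\tau f}\dd\pi
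\]
has the cubic Taylor coefficient $\int f^2|\nabla f|^2\dd\pi>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:structure}]
Fubini's theorem gives the first equality in \eqref{eq:force}. The second follows from $F_h(\mu)=\int(\tilde\pi\log(\tilde\pi/\tilde\mu)-\tilde\pi+\tilde\mu)$ and the evenness of $K$.

Constants in this proof may depend on $h$. Since $\log K_h$ is Lipschitz, $\tilde\mu\ge c_RK_h$ whenever $\mu(B_R)\ge\frac12$. Then $\tilde\pi/\tilde\mu$ and all derivatives of $\Phi[\mu]$ are bounded in terms of $R$. A narrowly continuous solution is tight on bounded time intervals, so it is transported by its characteristics. It therefore has the form $\mu^{U_t}=(\mathrm{id}+U_t)_\#\mu_0$, where
\[
\dot U=-\nabla\Phi[\mu^U]\circ(\mathrm{id}+U),\qquad U_0=0,
\]
in the space of bounded continuous vector fields. Conversely, this ODE produces a solution. Its right-hand side is Lipschitz on bounded sets, because $|\log\tilde\mu^U-\log\tilde\mu^{U'}|\le C\|U-U'\|_\infty$. This gives local existence and uniqueness.

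Since $\partial_t\log\tilde\mu$ is bounded, we may differentiate $F_h$ under the integral and obtain \eqref{eq:ede}. Hence $\|U_t\|_{L^2(\mu_0)}^2\le tF_h(\mu_0)<\infty$. On a bounded time interval $\mu_t$ thus keeps half of its mass in a fixed ball. The velocity stays bounded, and the solution is global.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
Let $\mathcal S_M$ be the set of probability densities $\nu$ with $\log\nu\in H^1_{\rm loc}$ and $\int\nu(\log^+\nu+|x|)\le M$. For every ball $B$ centered at $0$ of radius at least $4M$,
\[
\|\log\nu\|_{L^2(B)}\le C_{M,B}\big(1+\|\nabla\log\nu\|_{L^2(B)}\big)\qquad(\nu\in\mathcal S_M).
\]
A sequence in $\mathcal S_M$ with $\nabla\log\nu$ bounded in $L^2_{\rm loc}$ is relatively compact in $L^1(\R^d)$.
\end{lemma}

\begin{proof}
Each of the sets $B^c$, $\{\nu>e^{4M}\}$ and $B\cap\{\nu<1/(4|B|)\}$ has $\nu$-mass at most $\frac14$. The complement of their union is therefore a subset of $B$ of volume at least $e^{-4M}/4$, and $|\log\nu|\le C_{M,B}$ there. The Poincar\'e inequality on $B$ gives the estimate. By Rellich's theorem, a sequence as in the statement has an a.e.\ convergent subsequence. It is tight and uniformly integrable, so it converges in $L^1$.
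\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Write $\mu=\mu^h$, $\lambda^h=\log(\tilde\mu/\tilde\pi)$ and $\cI_h(t)=\int|\nabla\lambda_t^h|^2\dd\tilde\pi$. The hypotheses on $\rho_0$ and the boundedness of $\pi$ imply that $\rho_0\log\rho_0$ and $\rho_0\log\pi$ are integrable.

\emph{Step 1: a priori bounds.}
We have $\tilde\mu\nabla(\tilde\pi/\tilde\mu)=-\tilde\pi\nabla\lambda^h$. For smooth $\phi$ with bounded gradient, \eqref{eq:force} therefore gives
\begin{equation}\label{eq:weakh}
\ddt\int\phi\dd\mu=-\int\psi^h\cdot\nabla\lambda^h\dd\tilde\pi,\qquad
\psi^h=\frac{K_h*(\mu\nabla\phi)}{\tilde\mu},\qquad|\psi^h|\le\|\nabla\phi\|_\infty .
\end{equation}
The Jacobian formula for the characteristic flow gives
\begin{equation}\label{eq:entropy}
\ddt H(\mu)=\int\Delta\Phi[\mu]\dd\mu=\int\nabla\tilde\mu\cdot\nabla\frac{\tilde\pi}{\tilde\mu}
=-\cI_h-\int\nabla\tilde\pi\cdot\nabla\lambda^h .
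\end{equation}
The integrations by parts are valid because, at fixed $h$, all derivatives of $\tilde\pi/\tilde\mu$ are bounded and all derivatives of $\tilde\mu$ are integrable. The last integral in \eqref{eq:entropy} is at most $(I(\pi)\cI_h)^{1/2}$ in absolute value. Taking $\phi=\langle x\rangle$ in \eqref{eq:weakh}, we obtain
\[
\ddt\Big(H(\mu)+2\int\langle x\rangle\dd\mu\Big)\le-\tfrac12\cI_h+C .
\]
Consequently, uniformly in $h$,
\begin{equation}\label{eq:apriori}
\sup_{t\le T}\int\mu_t(\log^+\mu_t+|x|)+\int_0^T\cI_h\dd t\le C_T ,
\end{equation}
and $\tilde\mu_t\in\mathcal S_M$ for $t\le T$, with $M$ depending on $T$. On each ball, $\tilde\pi$ is bounded above and below uniformly in $h$, and $\tilde\pi\to\pi$ uniformly. Since $I(\tilde\pi)\le I(\pi)$, Lemma~\ref{lem:compact} yields
\begin{equation}\label{eq:local}
\|\log\tilde\mu_t\|_{H^1(B)}^2+\|\lambda^h_t\|_{H^1(B)}^2\le C_{T,B}\,(1+\cI_h(t)).
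\end{equation}

\emph{Step 2: passage to the limit.}
By \eqref{eq:weakh} and \eqref{eq:apriori}, $\dBL(\mu_t,\mu_s)\le C_T|t-s|^{1/2}$. By the Arzel\`a--Ascoli theorem, any sequence $h\to0$ has a subsequence along which $\mu_t\to\rho_t$ in $\dBL$, locally uniformly in $t$. Each $\rho_t$ is a density by \eqref{eq:apriori}, and $\tilde\mu_t$ has the same limit.

For fixed $t$ and $R$, Lemma~\ref{lem:compact} and \eqref{eq:local} show that
\[
\mathbf 1_{\{\cI_h(t)\le R\}}\,\|\tilde\mu_t-\rho_t\|_{L^1}\to0 .
\]
The set $\{t\le T:\cI_h(t)>R\}$ has measure at most $C_T/R$. Dominated convergence, followed by $R\to\infty$, gives $\tilde\mu\to\rho$ in $L^1((0,T)\times\R^d)$. Pass to a further subsequence that converges a.e. By \eqref{eq:local} and Fatou's lemma, $\rho>0$ a.e. Moreover $\lambda^h\to\lambda=\log(\rho/\pi)$ strongly in $L^1((0,T)\times B)$ and weakly in $L^2(0,T;H^1(B))$. Together with \eqref{eq:apriori}, this gives
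\begin{equation}\label{eq:flux}
\sqrt{\tilde\pi}\,\nabla\lambda^h\rightharpoonup\sqrt\pi\,\nabla\lambda\quad\text{in }L^2((0,T)\times\R^d).
\end{equation}
For $\phi\in C_c^\infty$,
\[
\int|\psi^h-\nabla\phi|\,\tilde\mu\le\iint K_h(x-z)|\nabla\phi(x)-\nabla\phi(z)|\dd z\dd\mu(x)\le Ch .
\]
Since $\tilde\mu\to\rho>0$ a.e., $\psi^h\to\nabla\phi$ locally in measure. As $\psi^h$ is bounded and $\tilde\pi\to\pi$ in $L^1$, it follows that $\sqrt{\tilde\pi}\,\psi^h\to\sqrt\pi\,\nabla\phi$ in $L^2((0,T)\times\R^d)$. Passing to the limit in the time integral of \eqref{eq:weakh} shows that $\rho$ is a weak solution.

\emph{Step 3: uniqueness.}
By cutoff and mollification, \eqref{eq:weak} extends to all bounded $\phi\in H^1_{\rm loc}$ with $\nabla\phi\in L^2(\pi)$. The cutoff error vanishes because $\pi$ is a finite measure. Let $\Theta_A$ denote truncation to $[-A,A]$. For two weak solutions $\rho,\rho'$ with the same initial datum, put $V_t=\int_0^t(\lambda_s-\lambda'_s)\dd s$. For a.e.\ $t$ we may take $\phi=\Theta_A(\lambda_t-\lambda_t')$, which has the sign of $\rho_t-\rho_t'$. Thus
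\[
0\le\int\phi\,(\rho_t-\rho'_t)=-\int\nabla\phi\cdot\nabla V_t\dd\pi .
\]
Letting $A\to\infty$ gives $\ddt\int|\nabla V_t|^2\dd\pi\le0$. Hence $\nabla V=0$, and $\rho=\rho'$ by \eqref{eq:weak}. The $\dBL$, $L^1$ and weak limits of Step 2 therefore hold for the whole family $h\to0$.

\emph{Step 4: convergence in total variation.}
Let $\cH(t)=\DKL(\rho_t|\pi)$. Testing \eqref{eq:weak} with $\max(\log\pi,-A)$ and letting $A\to\infty$ gives
\[
\int\log\pi\dd(\rho_t-\rho_0)=-\int_0^t\!\!\int\nabla\pi\cdot\nabla\lambda_s\dd x\dd s .
\]
Also $\nabla\sqrt{\tilde\pi}\to\nabla\sqrt\pi$ strongly in $L^2$, by weak convergence and $I(\tilde\pi)\le I(\pi)$. We integrate \eqref{eq:entropy} and use \eqref{eq:flux} and the lower semicontinuity of $H$. For every $t$ this yields
\begin{equation}\label{eq:defect}
0\le\limsup_{h\to0}H(\mu_t)-H(\rho_t)\le\cH(0)-\cH(t)-\int_0^t\cI\dd s .
\end{equation}

We claim that the right-hand side vanishes for a.e.\ $t$. Apply the Donsker--Varadhan inequality to $\rho_{t+\tau}$ with $\phi=\Theta_A\lambda_t$, use \eqref{eq:weak} between $t$ and $t+\tau$, and let $A\to\infty$. For a.e.\ $t$ and all $\tau>0$ we get
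\[
\cH(t+\tau)\ge\cH(t)-\int_t^{t+\tau}\!\!\int\nabla\lambda_t\cdot\nabla\lambda_s\dd\pi\dd s .
\]
Integrate over $t\in(0,S)$, divide by $\tau$ and let $\tau\to0$. The function $\cH$ is bounded by \eqref{eq:defect} and lower semicontinuous at $0$. Hence $\cH(S)\ge\cH(0)-\int_0^S\cI$ at every Lebesgue point $S$ of $\cH$, which proves the claim.

At such a time, let $\nu=\frac12(\mu_t+\rho_t)$. By Pinsker's inequality,
\[
\tfrac14\|\mu_t-\rho_t\|_{L^1}^2\le\DKL(\mu_t|\nu)+\DKL(\rho_t|\nu)=H(\mu_t)+H(\rho_t)-2H(\nu).
\]
The right-hand side tends to zero, since $\liminf H(\nu)\ge H(\rho_t)$. This proves (i).

\emph{Step 5: energies and large times.}
Under the hypothesis of (ii), $C_P(\tilde\pi)$ is bounded uniformly in $h$. Combining this with \eqref{eq:local} on one ball gives $\int|\lambda_t^h|^2\dd\tilde\pi\le C_T(1+\cI_h(t))$. Hence $\int_0^T\int_{B^c}|\lambda^h|\dd\tilde\pi\dd t\le C_T\,\tilde\pi(B^c)^{1/2}$ for every ball $B$. With the local convergence from Step 2, we conclude that
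\[
F_h(\mu_t)=-\int\lambda_t^h\dd\tilde\pi\ \longrightarrow\ -\int\lambda_t\dd\pi=\DKL(\pi|\rho_t)\quad\text{in }L^1(0,T).
\]
By \eqref{eq:ede}, the limit agrees a.e.\ with a nonincreasing function $g\ge0$.

By \eqref{eq:defect}, $\int_0^\infty\cI\le\cH(0)$. Choose $t_j\to\infty$ with $\cI(t_j)\to0$ and $g(t_j)=-\int\lambda_{t_j}\dd\pi$. The Poincar\'e inequality gives $\lambda_{t_j}+g(t_j)\to0$ in $L^2(\pi)$. Hence $\rho_{t_j}/\pi-e^{-g(t_j)}\to0$ in $\pi$-probability. The ratios $\rho_{t_j}/\pi$ have mean one, and they are uniformly integrable because $\cH(t_j)\le\cH(0)$. Thus $g(t_j)\to0$. By \eqref{eq:ede} again,
\[
\limsup_{h\to0}\ \sup_{t\ge S}F_h(\mu_t)\le\lim_{h\to0}\int_{S-1}^SF_h(\mu_t)\dd t\le g(S-1)\xrightarrow{\ S\to\infty\ }0 .
\]
Pinsker's inequality gives $\dBL(\mu_t,\pi)\le Ch+\sqrt{2F_h(\mu_t)}$. In the limit, $\dBL(\rho_t,\pi)\le\sqrt{2g(S-1)}$ for $t\ge S$. These two bounds on $[S,\infty)$ and part (i) on $[0,S]$ prove the uniform convergence.
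\end{proof}

\section{Proofs for the particle dynamics}\label{app:particles}

Assumption~\ref{ass:B} holds throughout this appendix, $h$ is small, and constants do not depend on $h$, $n$ or $t$. We use that $\|\nabla^jK_h\|_{L^p(\T^d)}\le Ch^{-j-d(1-1/p)}$ for $1\le p\le\infty$.

We also use the classical theory of uniformly parabolic equations \cite{LSU}. Bounded solutions satisfy H\"older and Schauder estimates on unit time intervals, and nonnegative solutions of linear equations satisfy the Harnack inequality. The constants depend only on the ellipticity and on norms of the coefficients and data.

\begin{lemma}[The exact flow and its correctors]\label{lem:pde}
Fix an integer $J>q$. There is $\gamma>0$ such that the following hold for every $k\ge1$.
\begin{enumerate}
\item[(a)] Equation \eqref{eq:ikl} has a global smooth solution $\rho\ge c$, and $\|\rho_t-\pi\|_{C^k}\le C_ke^{-\gamma t}$.
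\item[(b)] The solution of \eqref{eq:back} satisfies $\|\nabla\phi_s\|_{C^k}\le C_ke^{-\gamma(t-s)}\|\phi\|_{C^{k+2}}$.
\item[(c)] There are smooth probability densities $\sigma_t$, depending on $h$, with $\sigma_0=\rho_0$, such that $\xi^h=K_h*(1-\tilde\pi/\tilde\sigma)$ and $R=\dot\sigma-\DIV(\sigma\nabla\xi^h)$ satisfy
\[
\|\sigma_t-\rho_t\|_{C^k}\le C_kh^qe^{-\gamma t},\qquad\|\xi^h_t\|_{C^k}\le C_ke^{-\gamma t},\qquad\|R_t\|_\infty\le Ch^Je^{-\gamma t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The ratio $u=\rho/\pi$ solves $\dot u=\pi^{-1}\DIV(\pi u^{-1}\nabla u)$. By the maximum principle it stays between $\min u_0$ and $\max u_0$. The equation is therefore uniformly parabolic, and the solution is global with all derivatives bounded uniformly in time. The identity
\[
\ddt\int(u-1)^2\dd\pi=-2\int\frac{|\nabla u|^2}{u}\dd\pi
\]
and the Poincar\'e inequality give exponential decay in $L^2$. Interpolation gives it in every $C^k$, with half the rate.

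(b) By (a), equation \eqref{eq:back} is uniformly parabolic in reversed time, with uniformly smooth coefficients and no zeroth-order term. By the Harnack inequality, the oscillation of $\phi_s$ contracts by a fixed factor on each unit interval. Schauder estimates, applied to $\phi_s$ minus a constant, give the claim.

(c) For smooth $f$, the function $\tilde f=\int K(z)f(\cdot+hz)\dd z$ is smooth in $h$ through $h=0$, and
\begin{equation}\label{eq:order}
\|\tilde f-f\|_{C^k}\le Ch^q\|f\|_{C^{k+q}} .
\end{equation}
Let $\mathcal N_h(f)=\DIV\big(f\nabla K_h*(1-\tilde\pi/\tilde f)\big)$. Insert $\sigma=\rho+\sum_{j=q}^{J-1}h^j\rho^{(j)}$ into $\dot\sigma=\mathcal N_h(\sigma)$ and expand in $h$. The orders below $q$ hold by \eqref{eq:ikl} and \eqref{eq:order}. Order $j\ge q$ reads
\[
\dot\rho^{(j)}=\DIV\big(\pi\nabla(\rho^{(j)}/\rho)\big)+\DIV S_j,\qquad\rho^{(j)}_0=0 .
\]
Here $S_j$ is a smooth function of $\pi$, $\rho$, the earlier correctors, and finitely many of their derivatives. Since $\mathcal N_h(\pi)=0$, the source $\DIV S_j$ vanishes when $\rho=\pi$ and the earlier correctors are zero. By induction it decays exponentially in every $C^k$.

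The homogeneous equation is the adjoint of \eqref{eq:back}. The oscillation bound in (b) shows that it contracts mean-zero data exponentially in $L^1$. By Duhamel's formula and parabolic regularity, $\rho^{(j)}$ has mean zero and decays exponentially in every $C^k$, after decreasing $\gamma$. The bound on $\xi^h$ follows. Finally, $\mathcal N_h(\sigma)$ and all its $h$-derivatives decay exponentially, because $\sigma-\pi$ and its $h$-derivatives do. Taylor's theorem in $h$ then bounds $R$.
\end{proof}

At large times the energy controls only the smoothed error. The next lemma shows that this is enough.

\begin{lemma}[Smoothed measures]\label{lem:fourier}
For every $J$ there is $r_0$ such that, for all signed measures $w$ of total variation at most $2$ and all smooth vector fields $v$,
\begin{align}
\|\tilde w\|_\infty&\le C\big(h^{-d/2-1}\|\tilde w\|_{L^2}+h^J\big),\label{eq:inverse}\\
\|\DIV K_h*(vw)\|_{L^2}&\le C\|v\|_{C^{r_0}}\big(h^{-2}\|\tilde w\|_{L^2}+h^J\big).\label{eq:mult}
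\end{align}
\end{lemma}

\begin{proof}
Expand in the characters $e^{i\eta\cdot x}$ of $\T^d$. The coefficients of $\tilde w$ are $\hat K(h\eta)\hat w(\eta)$, and $|\hat w|\le2$. For any $\kappa>0$, the modes with $|h\eta|>h^{-\kappa}$ contribute $O(h^J)$ to $\|\tilde w\|_\infty$, since $\hat K$ is Schwartz. There are $O(h^{-(1+\kappa)d})$ other modes. Cauchy--Schwarz with $\kappa=2/d$ gives \eqref{eq:inverse}.

For \eqref{eq:mult} take $\kappa=1/(m+2)$, and let $\eta$ and $\eta'$ denote the frequencies of $w$ and $v$. The modes $|\eta'|>h^{-\kappa}$ contribute at most
\[
C\|\nabla K_h\|_{L^2}\sum_{|\eta'|>h^{-\kappa}}|\hat v(\eta')|\le Ch^J\|v\|_{C^{r_0}}
\]
if $r_0$ is large. The modes with $|\eta'|\le h^{-\kappa}$ and $|h\eta|>h^{-\kappa}$ obey the same bound, by the decay of $\hat K$. For the remaining modes, $|\eta+\eta'|\le2h^{-2}$ and
\[
|\log\hat K(h\eta+h\eta')-\log\hat K(h\eta)|\le Ch^{1-\kappa}h^{-m\kappa}\le C .
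\]
By Parseval's identity, they contribute at most $Ch^{-2}\|\tilde w\|_{L^2}\sum_{\eta'}|\hat v(\eta')|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:particles}]
Write $\mu=\mu^n$, and let $\Phi$ and $F_h$ refer to the target $\pi^n$. Apply the two lemmas with $J=q+d+5$, and set
\[
T=1+\frac J\gamma\log\frac1h,\qquad\varepsilon=\Big(\frac{\log n}{nh^d}\Big)^{1/2}+h^J,\qquad\omega=\frac{T\varepsilon}h .
\]
Since $n\ge h^{-2d-9}$, we have $\varepsilon\le Ch^{(d+9)/2}\log^{1/2}(1/h)$. Hence $\omega=o(h^{d/2+3})$ as $h\to0$, uniformly in $n$.

\emph{Step 1: independent comparison particles.}
Let $\dot y_i=-\nabla\xi^h_t(y_i)$ with $y_i(0)=x_i(0)$, and let $\nu_t=\frac1n\sum_i\delta_{y_i(t)}$. The $y_i(t)$ are independent. Their common density solves the continuity equation satisfied by $\sigma$, without the source $R$. Since $\int_0^\infty\|\Delta\xi^h_t\|_\infty\dd t\le C$, this density differs from $\sigma_t$ by at most $Ch^J$.

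The variables $K_h(x-y_i(t))$, $K_h(x-z_i)$ and $h^{d+2}|\nabla K_h(x-y_i(t))|^2$ have bounded means. Their sizes and variances are at most $Ch^{-d}$, and they are $Cn$-Lipschitz in $(t,x)$. Apply Bernstein's inequality and a union bound over a grid of mesh $n^{-2}$ in $[0,T]\times\T^d$. With probability at least $1-1/n$, for all $t\le T$,
\begin{equation}\label{eq:event}
\|\tilde\nu_t-\tilde\sigma_t\|_\infty+\|\tilde\pi^n-\tilde\pi\|_\infty\le C\varepsilon,\qquad
\big\||\nabla K_h|^2*\nu_t\big\|_\infty\le Ch^{-d-2}.
\end{equation}
The rest of the proof is deterministic on this event.

\emph{Step 2: stability up to time $T$.}
Lift the trajectories to $\R^d$, and put $Z^2=\frac1n\sum_i|x_i-y_i|^2$ and $D=\|\tilde\mu-\tilde\nu\|_{L^2}$. Consider the maximal interval in $[0,T]$, starting at $0$, on which $Z\le h^{d/2+3}$. There, Taylor's formula, Cauchy--Schwarz and \eqref{eq:event} give
\[
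\|\tilde\mu-\tilde\nu\|_\infty\le Ch^{-d/2-1}Z+Ch^{-d-2}Z^2\le Ch^2 .
\]
So $\tilde\mu$, $\tilde\nu$ and $\tilde\pi^n$ lie between two positive constants, and \eqref{eq:ode} is well defined. The function
\[
G=\Phi[\mu]-\Phi[\nu]=K_h*\frac{\tilde\pi^n(\tilde\mu-\tilde\nu)}{\tilde\mu\tilde\nu}
\]
satisfies
\[
\int G\dd(\mu-\nu)=\int\frac{\tilde\pi^n(\tilde\mu-\tilde\nu)^2}{\tilde\mu\tilde\nu}\ge cD^2,\qquad\|\nabla^2G\|_\infty\le Ch^{-d/2-2}D .
\]
The first inequality is where the symmetric normalization of the kernel is used. Also $\|\nabla\Phi[\nu]-\nabla\xi^h\|_\infty\le C\varepsilon/h$ by \eqref{eq:event}. Now
\[
\dot y_i-\dot x_i=\nabla G(x_i)+\big(\nabla\Phi[\nu]-\nabla\xi^h\big)(x_i)+\big(\nabla\xi^h(x_i)-\nabla\xi^h(y_i)\big),
\]
and $(x_i-y_i)\cdot\nabla G(x_i)\ge G(x_i)-G(y_i)-\frac12\|\nabla^2G\|_\infty|x_i-y_i|^2$. Therefore
\begin{align*}
\frac12\ddt Z^2&\le-cD^2+Ch^{-d/2-2}DZ^2+C\frac\varepsilon hZ+Ce^{-\gamma t}Z^2\\
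&\le-\frac c2D^2+C\Big(h^2+\frac1T+e^{-\gamma t}\Big)Z^2+C\frac{T\varepsilon^2}{h^2}.
\end{align*}
The second line uses $h^{-d/2-2}Z\le h$ and Young's inequality. The coefficient of $Z^2$ has bounded integral over $[0,T]$, and $Z(0)=0$. Gr\"onwall's lemma gives
\begin{equation}\label{eq:stab}
\sup_tZ^2+\int D^2\dd t\le C\omega^2 .
\end{equation}
Since $\omega=o(h^{d/2+3})$, the interval is all of $[0,T]$.

\emph{Step 3: later times.}
For $t\ge T-1$ we have $\|\sigma_t-\pi\|_\infty\le Ch^J$. By \eqref{eq:stab} there is $t_*\in[T-1,T]$ with $D(t_*)\le C\omega$. With \eqref{eq:event}, this gives $\|\tilde\mu_{t_*}-\tilde\pi^n\|_{L^2}\le C\omega$. By \eqref{eq:inverse}, the condition
\[
\|\tilde\mu_t-\tilde\pi^n\|_\infty<\tfrac14\min\pi
\]
holds at $t_*$. As long as it holds, the flow is defined and $F_h(\mu_t)$ is comparable to $\|\tilde\mu_t-\tilde\pi^n\|_{L^2}^2$. Then \eqref{eq:ede} gives $\|\tilde\mu_t-\tilde\pi^n\|_{L^2}\le C\omega$, and \eqref{eq:inverse} gives $\|\tilde\mu_t-\tilde\pi^n\|_\infty\le Ch^2$. So the condition never fails, and the solution is global.

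Put $w_t=\mu_t-\sigma_t$, $e=\pi^n-\pi$ and $E(t)=\|\tilde w_t\|_{L^2}+\|\tilde e\|_{L^2}$. We have $E\le D+C\varepsilon$ on $[0,T]$ and $E\le C\omega$ afterwards. Thus, for all $t\ge0$,
\begin{equation}\label{eq:alltime}
c\le\tilde\mu_t\le C,\qquad\int_t^{t+1}E^2\dd s\le C\omega^2 .
\end{equation}

\emph{Step 4: linearization.}
We have $\Phi[\mu]-\xi^h=K_h*\chi$, where
\[
\chi=\frac{\tilde\pi}{\tilde\sigma}-\frac{\tilde\pi^n}{\tilde\mu}=\frac{\tilde\pi}{\tilde\sigma^2}\,\tilde w-\frac{\tilde e}{\tilde\sigma}+\chi',
\qquad\|\chi\|_{L^2}\le CE,\quad\|\chi'\|_{L^1}\le CE^2 .
\]
For a smooth test function $\varphi$, the equations for $\mu$ and $\sigma$ give
\begin{equation}\label{eq:werror}
\ddt\int\varphi\dd w=-\int\nabla\varphi\cdot\nabla\xi^h\dd w+\int\chi\DIV K_h*(\sigma\nabla\varphi)+\int\chi\DIV K_h*(w\nabla\varphi)-\int\varphi R .
\end{equation}
Let $r_1=\max(r_0,q+1,d+1)$, and suppose that $\|\nabla\varphi\|_{C^{r_1}}\le1$. The last term is $O(h^J)$, because $R$ has mean zero. The third term is $O(h^{-2}E^2+h^J)$ by \eqref{eq:mult}. In the second term, $\chi'$ contributes $O(E^2)$, and the rest equals
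\[
\int K_h*\Big[\frac{\tilde\pi}{\tilde\sigma^2}\DIV K_h*(\sigma\nabla\varphi)\Big]\dd w-\int K_h*\Big[\frac1{\tilde\sigma}\DIV K_h*(\sigma\nabla\varphi)\Big]\dd e .
\]
These integrands, and that of the first term of \eqref{eq:werror}, are built from uniformly smooth functions. Removing the convolutions and replacing $\sigma$ by $\rho$ changes them uniformly by $O(h^q)$, by \eqref{eq:order} and Lemma~\ref{lem:pde}(c). The measures $w$ and $e$ have total variation at most $2$, and
\[
\nabla\varphi\cdot\nabla\frac\pi\rho+\frac\pi{\rho^2}\DIV(\rho\nabla\varphi)=\frac1\rho\DIV(\pi\nabla\varphi).
\]
For every smooth $\varphi$ we conclude that
\begin{equation}\label{eq:lin}
\Big|\ddt\int\varphi\dd w-\int\frac{\DIV(\pi\nabla\varphi)}\rho\dd w+\int\frac{\DIV(\rho\nabla\varphi)}\rho\dd e\Big|
\le C\|\nabla\varphi\|_{C^{r_1}}\big(h^q+h^{-2}E^2\big).
\end{equation}

\emph{Step 5: duality.}
Let $r=r_1+2$, and use \eqref{eq:lin} at time $s$ with $\varphi=\phi_s$. In the derivative of $s\mapsto\int\phi_s\dd w_s$, the term $\int\partial_s\phi_s\dd w_s$ cancels $\int\rho_s^{-1}\DIV(\pi\nabla\phi_s)\dd w_s$, by \eqref{eq:back}. Lemma~\ref{lem:pde}(b) and \eqref{eq:alltime} then give
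\begin{align*}
\Big|\int\phi\dd w_t-\int a_t\dd w_0-\int b_t\dd e\Big|
&\le C\|\phi\|_{C^r}\int_0^te^{-\gamma(t-s)}\big(h^q+h^{-2}E(s)^2\big)\dd s\\
&\le C\|\phi\|_{C^r}\big(h^q+h^{-2}\omega^2\big).
\end{align*}
Since $T\le C\log(1/h)\le C\log n$, we have $h^{-2}\omega^2\le C\log^3n/(nh^{d+4})+Ch^q$. Finally, $w_0=\mu_0^n-\rho_0$ and $\|\sigma_t-\rho_t\|_\infty\le Ch^q$. This proves the expansion.

For exact data, replace averages over $i$ by integrals of the characteristic flows against $\rho_0$. Then $e=0$, $w_0=0$, and \eqref{eq:event} holds with $\varepsilon=h^J$. Steps 2--5 apply unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
With the stated $h$ and $q$, the remainder in Theorem~\ref{thm:particles} is $O(n^{-(d+5)/(2d+9)}\log^3n)=o(n^{-1/2})$. By Lemma~\ref{lem:pde}(b) and the maximum principle, $\|a_t\|_{H^d}+\|b_t\|_{H^d}\le C\|\phi\|_{C^r}$ uniformly in $t$. Summing the variances of the Fourier coefficients gives
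\[
\mathbb E\|\mu^n_0-\rho_0\|_{H^{-d}}^2+\mathbb E\|\pi^n-\pi\|_{H^{-d}}^2\le C/n .
\]
The unit ball of the reproducing kernel Hilbert space of a smooth kernel is bounded in $C^r$, and the MMD bound follows. The normal limit is the central limit theorem for the two independent averages in the expansion.

For efficiency, perturb the data to $(1+\tau g_1)\rho_0$ and $(1+\tau g_2)\pi$, where $g_1,g_2$ are smooth and centered under $\rho_0$ and $\pi$ respectively. By the implicit function theorem in parabolic H\"older spaces, the solution is differentiable in $\tau$. Its derivative $f$ at $\tau=0$ solves
\[
\dot f=\DIV\big(\pi\nabla(f/\rho)\big)-\DIV\big(\rho\nabla(g_2\pi/\rho)\big),\qquad f_0=g_1\rho_0 .
\]
Testing with $\phi_s$ gives $\int\phi f_t=\int a_tg_1\dd\rho_0+\int b_tg_2\dd\pi$. So the centered version of $a_t(x)+b_t(z)$ is an influence function of $\int\phi\dd\rho_t$. It lies in the tangent space $\{g_1(x)+g_2(z)\}$, and hence is the efficient one. An estimator that is asymptotically linear with the efficient influence function is regular and attains the bound of the convolution theorem \cite[Section 25.3]{vdV}.
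\end{proof}

\end{document}
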